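# Time-Varying Graph Signal Recovery in Nearly Linear Time Using Mask Capping and a Critical W-Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods recover a time-varying graph signal by penalizing the graph roughness of its temporal differences. They lead to linear systems whose matrix is a diagonal sampling mask plus a Kronecker product of two Laplacians. The mask destroys the Kronecker structure and the product destroys diagonal dominance, so neither fast diagonalization nor a Laplacian solver applies directly. We prove that these systems can nevertheless be solved in nearly linear time. The bound holds for every mask and every weighted sensor graph, and it does not depend on the edge weights or the regularization parameters. The time axis may be replaced by any unweighted graph. The method converts the mask into a family of weak Laplacians and then coarsens in time. Each coarsening loses essentially a factor of four in the condition number, and a quadratic Chebyshev step regains that factor. We also derive bounds for high-order and fractional Sobolev models.

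## 1 Introduction

Sensor networks that monitor air quality or ocean temperature produce long records with many missing entries. A successful way to fill them in is to assume that the *change* between consecutive snapshots varies smoothly over the sensor graph. The resulting optimization problems couple all sensors at all times. We ask whether this coupling makes recovery substantially more expensive than reading the data.

### 1.1 The Linear System of Time-Varying Graph Signal Recovery

Let $X=[x_1,\dots,x_m]\in\mathbb R^{n\times m}$ be a signal on a weighted graph with $n$ vertices and Laplacian $L$. Given a binary mask $J$ and data $Y$, Guo, Lou, Qin and Yan [1] consider the model
$$
\min_X\ \tfrac12\|Y-J\circ X\|_F^2+\tfrac{\alpha}{2}\operatorname{tr}\big(D_\theta^TX^T(L+\epsilon I)^rXD_\theta\big)+\beta\|X\|_{\rm erf}. \tag{1}
$$
Here $D_\theta$ is a temporal difference of order $\theta$, and the last term promotes low rank. Every iteration of their two ADMM algorithms solves a system with the matrix
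$$
\mathcal A=W+T\otimes M,\qquad T=D_\theta D_\theta^T,\quad M=\alpha(L+\epsilon I)^r, \tag{2}
$$
where $W$ is diagonal and contains the mask and the ADMM penalties. They use a Cholesky factorization for this step. When $\beta=0$, one such system is the entire problem.

The basic case is $\theta=r=1$, $\epsilon=0$. It underlies the methods TGSR [2] and LRDS [3]. Both Kronecker factors are then Laplacians, up to a boundary term, but their product is far from being one. The range of a product of two Laplacians consists of arrays with zero row and column sums, and a nonzero such array has at least four nonzero entries. A diagonally dominant matrix is a sum of terms $vv^T$ in which $v$ has at most two nonzero entries. Hence no nonzero diagonally dominant matrix lies below the product in the Loewner order.

*Can (2) still be solved in nearly linear time, uniformly over all masks and edge weights?*

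Throughout, $\operatorname{sz}(K)$ is the dimension of $K$ plus its number of nonzero entries. Time is counted in exact arithmetic operations, and $\tilde O$ hides powers of $\log(nm)$. "With high probability" means with probability at least $1-(nm)^{-c}$ for any prescribed constant $c$.

### 1.2 Related Works

Gradient-type methods [2, 4] have cheap iterations, but their convergence depends on the conditioning of $\mathcal A$. Giraldo et al. [4] introduce the shift $\epsilon$ to improve this conditioning, which also changes the model. Kalman-type recursions [5] and block Cholesky factorization are linear in $m$ but use dense $n\times n$ matrices. Kronecker methods for Gaussian processes on grids with gaps [6, 7] provide fast matrix-vector products. We know of no iteration bound for them that is uniform over masks and weights.

Spielman and Teng [8] solve symmetric diagonally dominant systems in nearly linear time. Kyng et al. [9] extend this to block diagonally dominant matrices, with a polynomial dependence on the block size. Theirs is the closest result to ours, because the substitution $X\mapsto XD_1$ turns (2) into such a matrix, with $m\times m$ blocks. A more elementary option is to precondition by $W+I\otimes M$, which gives condition number $O(m^2)$. In the opposite direction, Kyng and Zhang [10] show that several small extensions of Laplacian systems are as hard as general linear systems.

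| Method | Time for accuracy $\varepsilon$ |
|---|---|
| Block Cholesky or Kalman smoothing | $O(mn^3)$ |
| Conjugate gradients | $O\big(m\operatorname{sz}(L)\sqrt{\operatorname{cond}\mathcal A}\,\log\frac1\varepsilon\big)$ |
| Block diagonally dominant solver [9] | $\tilde O\big(\operatorname{poly}(m)\operatorname{sz}(L)\log\frac1\varepsilon\big)$, at least quadratic in $m$ |
| Preconditioning by $W+I\otimes M$, using [8] | $\tilde O\big(m^2\operatorname{sz}(L)\log\frac1\varepsilon\big)$ |
| **Proposed** | $\tilde O\big(m\operatorname{sz}(L)\log\frac1\varepsilon\big)$ |

**Table 1.** Solvers for (2) with $\theta=r=1$ and the zero boundary condition of [1].

Several of our ingredients are known.

- The polynomial recursion is the algebraic multilevel iteration of Axelsson and Vassilevski [11].
- Weakening part of a matrix so that it can be sparsified further is an idea of Koutis, Miller and Peng [12].
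- We use approximate Gaussian elimination [13, 14], spectral sparsification [16], parallel sums [17] and the auxiliary space principle [18].

The new ingredient is a hierarchy for (2) whose data terms remain sparse Laplacians and whose two-level condition number is $4+O(1/\log m)$.

### 1.3 Contributions

1. We solve every positive definite system $W+L_H\otimes L_G$ in nearly linear time. Here $W\succeq0$ is any diagonal matrix, $G$ is any weighted graph and $H$ is any unweighted graph.
2. Taking $H$ to be a path, we obtain nearly linear time for TGSR and for the linear step of [1] with $\theta=r=1$. We also estimate all $nm$ posterior variances in nearly linear time.
3. For general orders, we reduce the iteration count to $m^{(\theta-1)_+}\kappa^{(r-1)_+/2}$, up to logarithms, where $\kappa$ is the spatial condition number. In particular, it is polylogarithmic whenever $\theta,r\le1$.

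### 1.4 Organization

Section 2 constructs the solver and proves the main theorem. Section 3 applies it to recovery models and discusses its limits. Section 4 concludes.

## 2 Proposed Method

We write $K[x]=x^TKx$ and identify $X$ with its stacked columns, so that $(T\otimes M)[X]=\operatorname{tr}(X^TMXT)$. A symmetric matrix is called *SDDM* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Singular matrices are allowed. We call a symmetric $B$ a *$\kappa$-inverse* of $K$ if $B\preceq K^{-1}\preceq\kappa B$.

We make the following assumptions in this section.

- $W=\bigoplus_{t=1}^m W_t$ is diagonal and nonnegative.
- $M\in\mathbb R^{n\times n}$ and $T\in\mathbb R^{m\times m}$ are SDDM, and $\mathcal A=W+T\otimes M$ is positive definite.
- We are given a connected unweighted graph $H$ on $\{1,\dots,m\}$, $m\ge2$, with $e_H$ edges and degree matrix $\Delta=\operatorname{diag}(\Delta_t)$, such that
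$$
L_H\preceq T\preceq\chi\Delta. \tag{3}
$$

For $T=L_H$ one can take $\chi=2$. Disconnected factors split the system into independent ones, so we also assume that the graph of $M$ is connected and $M\ne0$.

If $M\succ0$, let $E=I$. Otherwise $\ker M$ consists of the constants, and we let $E:\mathbb R^{n-1}\to\mathbb R^n$ append a zero. In both cases
$$
M_0=E^TME
$$
is SDDM and positive definite, and every $x\in\mathbb R^n$ differs from some $Ez$ by an element of $\ker M$.

Let $N=2^h$ be the least power of two with $N\ge2e_H$, and set
$$
\delta=\frac1{4h},\qquad \gamma=\frac{\delta^2}{4}.
$$

### 2.1 Approximate Elimination

We use the approximate partial Cholesky factorization of Durfee et al. [14, Theorem 2.2 and Section 5], which builds on [13]. See also [15, Section 3].

**Fact 1.** *Let $K$ be SDDM, with indices split into sets $F$ and $C$ such that $K_{FF}\succ0$, and let $0<\delta\le1/2$. In time $\tilde O(\delta^{-2}\operatorname{sz}(K))$, a randomized algorithm returns $R\succ0$, $\Gamma$, and an SDDM matrix $K'$ on $C$ such that, with high probability,*
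$$
K\preceq\tilde K\preceq e^{\delta}K,\qquad\text{where }\ \tilde K[(y,z)]=R[y+\Gamma z]+K'[z]. \tag{4}
$$
*Moreover, $\operatorname{sz}(K')=\tilde O(\delta^{-2}|C|)$. The maps $R^{-1}$, $\Gamma$ and $\Gamma^T$ are represented by sparse triangular factors and can be applied in time $\tilde O(\delta^{-2}\operatorname{sz}(K))$.*

The cited statements concern connected Laplacians and two-sided approximation. To obtain this form, add a ground vertex to $C$, treat each component separately, fix the ground value at zero, and rescale. For $F=\emptyset$, Fact 1 is spectral sparsification [16]. For $C=\emptyset$, it gives a $2$-inverse of $K$.

The Schur complement is defined by $\operatorname{Sc}(K,C)[z]=\min_yK[(y,z)]$. By (4), $K'\succeq\operatorname{Sc}(K,C)$. We also put
$$
\operatorname{Lift}_\Gamma(B',B'')=
\begin{pmatrix}I&-\Gamma\\0&I\end{pmatrix}
\begin{pmatrix}B'&0\\0&B''\end{pmatrix}
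\begin{pmatrix}I&0\\-\Gamma^T&I\end{pmatrix}. \tag{5}
$$
If $R$ and $K'$ are positive definite, the form $R[y+\Gamma z]+K'[z]$ has inverse $\operatorname{Lift}_\Gamma(R^{-1},K'^{-1})$. Consequently, lifting $\kappa$-inverses of $R$ and $K'$ gives a $\kappa$-inverse of this form.

### 2.2 Capping the Mask

The entries of $W$ can be arbitrarily large relative to $M$. We remove this difficulty by writing $x_t=Ez_t-q_t$ and charging a small price for $q_t$. For each $t$, define
$$
K_t[(q,z)]=W_t[Ez-q]+\gamma\Delta_t\,M[q]. \tag{6}
$$
Since $W_t$ is diagonal, $K_t$ is SDDM. Its $q$-block $W_t+\gamma\Delta_tM$ is positive definite. Indeed, a null vector of this block, placed in column $t$, would be a null vector of $\mathcal A$.

We eliminate $q$ by Fact 1 and obtain
$$
\tilde K_t[(q,z)]=R_t[q+\Gamma_tz]+\Psi_t[z].
$$
The SDDM matrix $\Psi_t$ approximates the parallel sum of $W_t$ and $\gamma\Delta_tM$. It is therefore small relative to $\Delta_tM_0$, whatever the mask may be.

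### 2.3 Coarsening in Time

Double every edge of $H$, and list the vertices $t_1,\dots,t_{2e_H}$ of an Euler circuit. Vertex $t$ occurs $\Delta_t$ times. Extend the list to length $N$ by repeating its last entry. By (3),
$$
\sum_{i<N}(z_{t_{i+1}}-z_{t_i})^2\le2L_H[z]\le2T[z]\qquad(z\in\mathbb R^m). \tag{7}
$$

For $0\le j\le h$, let $\mathcal I_j$ be the partition of $\{1,\dots,N\}$ into consecutive blocks of length $2^j$. Represent a block $I$ by the time $\tau(I)=t_{\max I}$, and put $\Omega_j=\{\tau(I):I\in\mathcal I_j\}$. Then
$$
\Omega_0=\{1,\dots,m\},\qquad \Omega_{j+1}\subseteq\Omega_j,\qquad 1\le|\Omega_j|\le2^{-j}N.
$$

**Data terms.** Set $\Phi_{\{i\}}=\Psi_{t_i}/\Delta_{t_i}$ for $i\le2e_H$, and $\Phi_{\{i\}}=0$ otherwise. If a block $I$ has left half $I'$ and right half $I''$, use sparsification and rescaling to compute an SDDM matrix $\Phi_I$ with
$$
\tfrac14e^{-\delta}(\Phi_{I'}+\Phi_{I''})\preceq\Phi_I\preceq\tfrac14(\Phi_{I'}+\Phi_{I''}). \tag{8}
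$$
Every $\Phi_I$ has size $\tilde O(n)$. The factor $1/4$ deliberately weakens the data on the coarser level.

**Temporal terms.** Set $T^{(0)}=T$. Given $T^{(j)}$ on $\Omega_j$, eliminate $\Omega_j\setminus\Omega_{j+1}$ by Fact 1 to obtain
$$
\tilde T^{(j)}[(y,z)]=R^{(j)}[y+\Gamma^{(j)}z]+T^{(j+1)}[z],\qquad T^{(j)}\preceq\tilde T^{(j)}\preceq e^\delta T^{(j)}. \tag{9}
$$
Schur complementation is monotone and transitive, so induction gives $T^{(j)}\succeq\operatorname{Sc}(T,\Omega_j)$. By (3), only constants can lie in $\ker T^{(j)}$. The eliminated block is therefore positive definite, as Fact 1 requires.

The operator on level $j$ acts on arrays $Z=(z_t)_{t\in\Omega_j}$ and is given by
$$
\mathcal F_j[Z]=\sum_{I\in\mathcal I_j}\Phi_I[z_{\tau(I)}]+\mathcal K_j[Z],\qquad \mathcal K_j=T^{(j)}\otimes M_0. \tag{10}
$$
In particular, $\mathcal F_0=\bigoplus_t\Psi_t+T\otimes M_0$. The last level has a single time point, so $\mathcal F_h$ is SDDM.

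### 2.4 Proposed Algorithms

**Algorithm 1 (construction of the hierarchy).**

1. Form $M_0$ and the list $t_1,\dots,t_N$.
2. For each $t$, factor (6) to obtain $R_t$, $\Gamma_t$ and $\Psi_t$.
3. For $j=0,\dots,h-1$, compute (8) for all $I\in\mathcal I_{j+1}$, and compute (9).
4. Use Fact 1 to compute $2$-inverses $B_M$ of $M_0$ and $\mathcal B_h$ of $\mathcal F_h$.

The preconditioner is defined from the coarsest level upward. Put $\kappa_h=2$ and $\lambda^+=4e^{2\delta}$. For $j<h$, put
$$
\kappa_j=e^{4\delta}\kappa_{j+1}+1,\qquad \lambda_j^-=e^{-2\delta}/\kappa_{j+1},
$$
$$
\mathcal C_j=\operatorname{Lift}_{\Gamma^{(j)}\otimes I}\big((R^{(j)})^{-1}\otimes B_M,\ \mathcal B_{j+1}\big). \tag{11}
$$

**Algorithm 2 (W-cycle: computation of $\mathcal B_jv$ for $j<h$).**

1. Compute $u=\mathcal C_jv$.
2. Compute $u'=\mathcal C_j\mathcal F_ju$.
3. Return $4\big((\lambda_j^-+\lambda^+)u-u'\big)/(\lambda_j^-+\lambda^+)^2$.

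Finally, let $P(Q,Z)=EZ-Q$, $R=\bigoplus_tR_t$ and $\Gamma=\bigoplus_t\Gamma_t$. We precondition $\mathcal A$ by
$$
\mathcal B=P\operatorname{Lift}_\Gamma(R^{-1},\mathcal B_0)P^T. \tag{12}
$$

### 2.5 Convergence Analysis of Algorithms 1 and 2

**Theorem 1.** *Under the assumptions of this section, the following hold with high probability. The matrix $\mathcal B$ is symmetric positive definite, and*
$$
\operatorname{spec}(\mathcal B\mathcal A)\subseteq\Big[\frac1{2e(h+2)},\ 1+64\chi h^2\Big],\qquad h=O(\log m).
$$
*It can be constructed, and applied to a vector, in time $\tilde O\big(e_H\operatorname{sz}(M)+n\operatorname{sz}(T)\big)$. Consequently, for every $b$ and $0<\varepsilon\le1/2$, one can compute $\tilde x$ with*
$$
\|\tilde x-\mathcal A^{-1}b\|_{\mathcal A}\le\varepsilon\|\mathcal A^{-1}b\|_{\mathcal A}
$$
*in time*
$$
\tilde O\Big(\sqrt\chi\,\big(e_H\operatorname{sz}(M)+n\operatorname{sz}(T)\big)\log\tfrac1\varepsilon\Big).
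$$

*Proof.* Algorithm 1 invokes Fact 1 $O(N)$ times, and $N<2m^2$. We work on the event that all calls succeed.

*Step 1: capping preserves the system.* Define
$$
\hat{\mathcal A}[(Q,Z)]=\sum_t\tilde K_t[(q_t,z_t)]+(T\otimes M_0)[Z]
=\sum_tR_t[q_t+\Gamma_tz_t]+\mathcal F_0[Z],
$$
and let $\omega=\chi/\gamma=64\chi h^2$. We claim that
$$
\frac{\mathcal A[X]}{1+\omega}\le\min_{P(Q,Z)=X}\hat{\mathcal A}[(Q,Z)]\le2\mathcal A[X]. \tag{13}
$$

For the upper bound, choose $z_t$ such that $q_t=Ez_t-x_t\in\ker M$. Then $K_t[(q_t,z_t)]=W_t[x_t]$ and $(T\otimes M_0)[Z]=(T\otimes M)[X]$. The bound follows from (4) and $e^\delta\le2$.

For the lower bound, let $X=EZ-Q$. Young's inequality and $T\preceq\chi\Delta$ give
$$
\begin{aligned}
(T\otimes M)[X]&\le(1+\omega)(T\otimes M_0)[Z]+(1+\omega^{-1})(T\otimes M)[Q]\\
&\le(1+\omega)\Big((T\otimes M_0)[Z]+\sum_t\gamma\Delta_tM[q_t]\Big).
\end{aligned}
$$
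Adding $W[X]$ and using $K_t\preceq\tilde K_t$ proves (13).

If $\hat{\mathcal A}[(Q,Z)]=0$, then $X=0$ by (13), so $q_t=Ez_t$. Also $M[q_t]=0$ by (6), so $M_0[z_t]=0$. Hence $Z=0$ and $Q=0$. Thus $\hat{\mathcal A}$ and its Schur complement $\mathcal F_0$ are positive definite.

The map $P$ is onto. By Lagrange multipliers, the minimum in (13) equals $(P\hat{\mathcal A}^{-1}P^T)^{-1}[X]$. Therefore
$$
\tfrac12\mathcal A^{-1}\preceq P\hat{\mathcal A}^{-1}P^T\preceq(1+\omega)\mathcal A^{-1}. \tag{14}
$$

*Step 2: the data terms are weak on every level.* Evaluating (6) at $q=Ez$ gives
$$
\Psi_t[z]\le\tilde K_t[(Ez,z)]\le2\gamma\Delta_tM_0[z].
$$
Thus $\Phi_{\{i\}}\preceq2\gamma M_0$. By (8) and induction,
$$
\Phi_I\preceq2^{1-j}\gamma M_0\qquad(I\in\mathcal I_j). \tag{15}
$$

Now fix $j<h$ and a scalar function $z$ on $\Omega_j$. Extend it to $\bar z\in\mathbb R^m$ with $T[\bar z]=\operatorname{Sc}(T,\Omega_j)[z]\le T^{(j)}[z]$. For $I\in\mathcal I_{j+1}$, the list passes from $\tau(I')$ to $\tau(I)$ in $2^j$ steps. These stretches are disjoint for different $I$. Cauchy–Schwarz and (7) give
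$$
\sum_{I\in\mathcal I_{j+1}}\big(z_{\tau(I)}-z_{\tau(I')}\big)^2\le2^j\cdot2T[\bar z]\le2^{j+1}T^{(j)}[z].
$$
Apply this to each row of $M_0^{1/2}Z$ and use (15). We obtain
$$
\sum_{I\in\mathcal I_{j+1}}\Phi_{I'}\big[z_{\tau(I)}-z_{\tau(I')}\big]\le4\gamma\,\mathcal K_j[Z]=\delta^2\mathcal K_j[Z]. \tag{16}
$$

*Step 3: the two-level estimate.* On level $j$, consider the three forms
$$
\begin{aligned}
\mathcal F^\circ[Z]&=\tfrac14\sum_{I\in\mathcal I_{j+1}}\big(\Phi_{I'}[z_{\tau(I')}]+\Phi_{I''}[z_{\tau(I)}]\big)+\mathcal K_j[Z],\\
\mathcal G^\circ[Z]&=\tfrac14\sum_{I\in\mathcal I_{j+1}}\big(\Phi_{I'}[z_{\tau(I)}]+\Phi_{I''}[z_{\tau(I)}]\big)+\mathcal K_j[Z],\\
\mathcal G_j[Z]&=\sum_{I\in\mathcal I_{j+1}}\Phi_I[z_{\tau(I)}]+(\tilde T^{(j)}\otimes M_0)[Z].
\end{aligned}
$$
Since $\tau(I'')=\tau(I)$, the form $\mathcal F^\circ$ is $\mathcal F_j$ with its data terms divided by four. Hence $\frac14\mathcal F_j\preceq\mathcal F^\circ\preceq\mathcal F_j$.

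The forms $\mathcal F^\circ$ and $\mathcal G^\circ$ differ only in the arguments of the $\Phi_{I'}$. The triangle inequality and (16) yield
$$
\Big|\sqrt{\mathcal F^\circ[Z]}-\sqrt{\mathcal G^\circ[Z]}\Big|\le\frac\delta2\sqrt{\mathcal K_j[Z]}.
$$
Both forms dominate $\mathcal K_j$, and $(1+\delta/2)^2\le e^\delta$. It follows that $e^{-\delta}\mathcal F^\circ\preceq\mathcal G^\circ\preceq e^\delta\mathcal F^\circ$.

By (8) and (9), also $e^{-\delta}\mathcal G^\circ\preceq\mathcal G_j\preceq e^\delta\mathcal G^\circ$. Combining the three comparisons gives
$$
\tfrac14e^{-2\delta}\mathcal F_j\preceq\mathcal G_j\preceq e^{2\delta}\mathcal F_j. \tag{17}
$$

The data terms of $\mathcal G_j$ involve only times in $\Omega_{j+1}$. Split the variables into fine times $y$ and coarse times $z$. Then (9) gives the exact identity
$$
\mathcal G_j[(y,z)]=(R^{(j)}\otimes M_0)\big[y+(\Gamma^{(j)}\otimes I)z\big]+\mathcal F_{j+1}[z]. \tag{18}
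$$
In particular, $\mathcal F_j\succ0$ implies $\mathcal F_{j+1}\succ0$. So all levels are positive definite, as the last step of Algorithm 1 requires.

*Step 4: the W-cycle.* We show by downward induction that $\mathcal B_j$ is a $\kappa_j$-inverse of $\mathcal F_j$. This holds for $j=h$.

Assume it holds for $j+1$. Since $\kappa_{j+1}\ge2$, the matrix $(R^{(j)})^{-1}\otimes B_M$ is a $\kappa_{j+1}$-inverse of $R^{(j)}\otimes M_0$. By (11) and (18), $\mathcal C_j$ is a $\kappa_{j+1}$-inverse of $\mathcal G_j$. By (17),
$$
\operatorname{spec}(\mathcal C_j\mathcal F_j)\subseteq[\lambda_j^-,\lambda^+].
$$
Algorithm 2 defines a symmetric matrix $\mathcal B_j$ with $\mathcal B_j\mathcal F_j=p(\mathcal C_j\mathcal F_j)$, where
$$
p(\lambda)=\frac{4\lambda(\lambda_j^-+\lambda^+-\lambda)}{(\lambda_j^-+\lambda^+)^2}.
$$
On $[\lambda_j^-,\lambda^+]$ we have $0<p\le1$ and
$$
\frac1{p(\lambda)}\le\frac14\Big(\frac{\lambda^+}{\lambda_j^-}+2+\frac{\lambda_j^-}{\lambda^+}\Big)\le e^{4\delta}\kappa_{j+1}+1=\kappa_j.
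$$
This completes the induction. Because $4\delta=1/h$,
$$
\kappa_0=2e+\sum_{i=0}^{h-1}e^{i/h}\le e(h+2).
$$
Now $\operatorname{Lift}_\Gamma(R^{-1},\mathcal B_0)$ is a $\kappa_0$-inverse of $\hat{\mathcal A}$. Together with (12) and (14), this proves the spectral bound.

*Step 5: running time.* Note that $\delta^{-1}=O(\log m)$ and $m\le N<4e_H$. The $m$ factorizations of (6) cost $\tilde O(m\operatorname{sz}(M))$, and the sparsifications (8) cost $\tilde O(Nn)$. For $j\ge1$ we have $\operatorname{sz}(T^{(j)})=\tilde O(2^{-j}N)$, so the factorizations (9) cost $\tilde O(\operatorname{sz}(T)+N)$. The two $2$-inverses cost $\tilde O(\operatorname{sz}(M))$.

One application of $\mathcal B_j$ calls $\mathcal B_{j+1}$ twice. Its remaining work is
$$
\tilde O\big(2^{-j}N\operatorname{sz}(M)+n\operatorname{sz}(T^{(j)})\big).
$$
Level $j$ is visited $2^j$ times. Summing over the $h+1$ levels gives $\tilde O(N\operatorname{sz}(M)+n\operatorname{sz}(T))$. The other factors in (12), and a product with $\mathcal A$, obey the same bound.

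Finally, preconditioned conjugate gradients or Chebyshev iteration reaches accuracy $\varepsilon$ in $O(\sqrt{\chi h^3}\log\frac1\varepsilon)$ steps. ∎

## 3 Applications to Recovery Models

In this section $L$ is the combinatorial or the symmetrically normalized Laplacian, $\epsilon\ge0$, and the matrix (2) is assumed positive definite. In the normalized case, let $\Lambda$ be the square root of the degree matrix. Then $\Lambda(L+\epsilon I)\Lambda$ is SDDM. The substitution $X=\Lambda X'$ keeps $W$ diagonal and preserves the energy norm, so Theorem 1 applies to both normalizations.

### 3.1 First-Order Models

**Corollary 2.** *Let $r=1$ and $0<\varepsilon\le1/2$. The following hold with high probability.*

1. *Let $D_1$ be the first difference with a zero, free or periodic boundary condition. Then (2) can be solved in time $\tilde O(m\operatorname{sz}(L)\log\frac1\varepsilon)$.*
2. *In the same setting, all diagonal entries of $\mathcal A^{-1}$ can be estimated within factors $1\pm\varepsilon$ in time $\tilde O(m\operatorname{sz}(L)\,\varepsilon^{-2}\log\frac1\varepsilon)$.*
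3. *If the sensor graph is connected and unweighted and $\epsilon\le1$, then $T$ may be any SDDM matrix. The time is $\tilde O(\operatorname{sz}(T)\operatorname{sz}(L)\log\frac1\varepsilon)$.*

Part 2 gives the posterior variances in the Gaussian interpretation of (1) with $\beta=0$. Part 3 covers arbitrarily irregular time stamps.

*Proof.* For part 1, take $H$ to be the path. Then (3) holds with $\chi\le4$.

For part 2, we follow the sketching argument of [16]. Weighted incidence matrices of $T$ and $M$ give $\mathcal A=\mathcal R^T\mathcal R$, where $\mathcal R$ has $O(m\operatorname{sz}(L))$ nonzero entries. Chebyshev iteration gives a symmetric linear map $\tilde{\mathcal B}$ with $\operatorname{spec}(\tilde{\mathcal B}\mathcal A)\subseteq[1-\varepsilon/8,1+\varepsilon/8]$. For a standard Gaussian vector $g$, the covariance of $\tilde{\mathcal B}\mathcal R^Tg$ lies between $(1-\varepsilon/8)^2\mathcal A^{-1}$ and $(1+\varepsilon/8)^2\mathcal A^{-1}$. Average the squared entries of $O(\varepsilon^{-2}\log(nm))$ independent samples. A chi-squared tail bound and a union bound finish the proof.

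For part 3, transpose $X$ to exchange the two factors, and absorb $\alpha$ into $T$. Take $H$ to be the sensor graph, with $\chi=3$. ∎

### 3.2 High-Order and Fractional Models

Let $S$ be the $m\times m$ lower shift matrix and $D_\theta=(I-S)^\theta$. This is the Grünwald–Letnikov difference with zero boundary condition and full memory. For integer $\theta$ it is the usual banded difference. Write $T_\theta=D_\theta D_\theta^T$.

**Corollary 3.** *Fix $\theta,r>0$. Suppose that the nonzero eigenvalues of $L+\epsilon I$ lie in a given interval $[a,\kappa a]$. With high probability, a preconditioner for (2) can be constructed and applied in time $\tilde O(m\operatorname{sz}(L)\log2\kappa)$, such that conjugate gradients needs*
$$
O\Big(m^{(\theta-1)_+}\,\kappa^{(r-1)_+/2}\,\log^{3/2}m\,\log\tfrac1\varepsilon\Big)
$$
*iterations. The constants depend only on $\theta$ and $r$.*

Each iteration also uses one product with $\mathcal A$. For integer $r$ this costs $\tilde O(m\operatorname{sz}(L))$, using the FFT in time. For noninteger $r$ we count these products separately; see [19] for their evaluation by shifted solves.

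*Proof.* We first approximate fractional powers. Let $K$ be SDDM after a positive diagonal scaling, with nonzero spectrum in $[a,b]$, and let $0<s<1$. For $\lambda\in\{0\}\cup[a,b]$,
$$
\lambda^s\asymp_s\sum_{\mu\in2^{\mathbb Z}\cap[a/2,\,b]}\mu^{s-1}\frac{\lambda\mu}{\lambda+\mu}. \tag{19}
$$
Indeed, the term with $\lambda/2<\mu\le\lambda$ is at least $\lambda^s/4$. Every term is at most $\min(\mu^s,\lambda\mu^{s-1})$, and these bounds sum geometrically.

The quadratic form of $\mu K(K+\mu I)^{-1}$ is $\min_q\big(K[q]+\mu\|x-q\|^2\big)$. After the diagonal scaling, this is a Schur complement of an SDDM matrix. Applying Fact 1 to each term of (19) gives a constant-factor approximation of $K^s$ that is SDDM under the same scaling. Its size and construction time are $\tilde O(\operatorname{sz}(K)\log(2b/a))$.

*Spatial factor.* For $r<1$, use this approximation with $K=L+\epsilon I$. For $r\ge1$, use
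$$
a^{r-1}K\preceq K^r\preceq(\kappa a)^{r-1}K.
$$

*Temporal factor for $\theta\ge1$.* Write $D_\theta^T=(I-S^T)^{\theta-1}D_1^T$. The binomial series gives, for $s=\theta-1$,
$$
\|(I-S^T)^s\|\le\sum_{i\ge0}\Big|\binom si\Big|=O(1),\qquad
\|(I-S^T)^{-s}\|\le\binom{s+m-1}{m-1}=O(m^s).
$$
Hence $c\,m^{-2(\theta-1)}T_1\preceq T_\theta\preceq CT_1$.

*Temporal factor for $\theta<1$.* We use the Heinz–Kato inequality [20]. If $A$ and $B$ are accretive matrices with $\|Az\|\le\|Bz\|$ for all $z$, then $\|A^\theta z\|\le C_\theta\|B^\theta z\|$ for all $z$. Apply it in both directions to $I-S^T$ and $T_1^{1/2}$. This shows that $T_\theta$ and $T_1^\theta$ are equivalent up to constants.

Since $m^{-2}I\preceq T_1\preceq4I$, the construction above gives an SDDM approximation of $T_1^\theta$ of size $\tilde O(m)$. Also $T_1/4\preceq T_1^\theta\preceq4I$. A constant multiple of the approximation therefore satisfies (3) on the path with $\chi=O(1)$.

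In every case, absorbing scalars into the spatial factor, we obtain a matrix $\mathcal A'$ covered by Theorem 1 with $\chi=O(1)$ and
$$
\mathcal A'\preceq\mathcal A\preceq C\,m^{2(\theta-1)_+}\kappa^{(r-1)_+}\mathcal A'.
$$
The preconditioner of Theorem 1 for $\mathcal A'$ gives the claim. ∎

### 3.3 Discussions

**The constant four.** Halving the number of time points pays for two recursive calls, and two calls reduce the condition number by a factor of about four. If (17) lost a factor $4c$ with a fixed $c>1$, the same recursion would give $\kappa_0$ of order $c^h$, a positive power of $m$. Capping is what makes $c=1+O(1/h)$ possible.

**Dynamic graphs.** Suppose that each temporal difference is measured by its own Laplacian. Take $m=3$ with the zero boundary condition, and fix $x_1=0$. The regularizer becomes
$$
L_1[x_2]+L_2[x_2-x_3]+L_3[x_3].
$$
This is a general two-commodity Laplacian, one of the classes that Kyng and Zhang [10] prove as hard as general sparse linear systems. The use of one spatial graph at all times is thus a substantive assumption.

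**Scope.** Our results are asymptotic. We have not analyzed rounding errors or run experiments. They concern the linear step of [1] and leave the cost of its singular value thresholding unchanged. Corollary 3 does not cover the truncated stencil used there for noninteger $\theta$. When $\epsilon$ is a fixed positive constant and $L$ is normalized, $\kappa$ is bounded and preconditioning each sensor separately already suffices. The gain is for small $\epsilon$, including the original TGSR and LRDS models.

## 4 Conclusions and Future Work

A diagonal mask plus a Kronecker product of two Laplacians can be inverted in nearly linear time whenever one of the two graphs is unweighted. Thus first-order time-varying recovery costs, up to logarithmic factors, as much as multiplying each snapshot once by the graph Laplacian.

Two questions remain open. Does the same bound hold when both graphs have arbitrary weights? Can the factor $m^{\theta-1}$ in Corollary 3 be removed for temporal orders $\theta>1$?
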